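# Distribution-informed Online Conformal Prediction at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Online conformal prediction keeps the empirical coverage of prediction sets near a target level on arbitrary data streams. Hu et al. (2025) supplied the online update with an estimated distribution function of the scores and proved a joint bound on coverage and dynamic regret. We determine how much such forecasts can help. Suppose the scores lie in $[0,B]$, the forecasts have total quantile loss $H$ over $T$ rounds, the comparator has path length $P$, and the cumulative coverage error must never exceed $K$. Under mild restrictions on these parameters, the minimax regret of deterministic algorithms has order
$$\min\{H,\sqrt{HP}\}+\frac{H}{2K}\log\frac{BT}{H}.$$
The terms $\sqrt{HP}$ and $\frac H{2K}\log\frac{BT}H$ have asymptotically exact constants when they dominate. The earlier guarantee $\sqrt{BTP}+BT/K$ is the case $H\asymp BT$. Our algorithm, Layered Optimistic Prediction (LOP), satisfies a joint regret–coverage bound even for unbounded scores, and $H$ may be replaced by the total continuous ranked probability score of the forecasts. An adaptive version needs neither $H$ nor $P$ and attains faster rates on stochastic streams.

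## 1 Introduction

A forecast used for decisions should come with a statement of its uncertainty. Conformal prediction (CP) provides one in the form of a prediction set, which is valid when the data are exchangeable (Vovk et al., 2005). Time series are rarely exchangeable. Online CP, initiated by Gibbs and Candès (2021), therefore adjusts the sets in response to past errors and controls the long-run miscoverage frequency on every sequence.

Coverage alone does not make the sets informative, so online methods are also compared by their regret in the quantile loss (Bhatnagar et al., 2023; Gibbs and Candès, 2024). A separate approach estimates the distribution of the next score (Xu and Xie, 2023). It exploits predictable structure, but its validity depends on the estimate.

Conformal Optimistic Prediction (COP), due to Hu et al. (2025), joins the two approaches by using the estimated cumulative distribution function (CDF) in an optimistic gradient step. Its main theorem is a joint bound on coverage and dynamic regret. In COP, one learning rate has to restore coverage, follow large shifts, and keep the threshold steady between shifts. As a result, accurate forecasts need not give small regret.

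In this work we propose *Layered Optimistic Prediction (LOP)*. It takes an optimistic step separately at every score level and enforces coverage with an exponentially growing correction. Our contributions are as follows.

- We prove a joint regret–coverage bound in which the forecast loss replaces the product of horizon and score range (Theorem 1). The bound needs no boundedness, and the coverage error grows only logarithmically with the range (Proposition 2).
- We prove matching lower bounds, which give the minimax rate and the leading constants of both terms (Theorem 2). No constant learning rate lets COP attain this rate. On a class where LOP has regret $O(T^{1/4})$, COP has regret $\Omega(T^{1/2})$ (Proposition 3).
- We give a version that adapts to the forecast loss and the path length, and that falls back on the comparator's loss when forecasts are poor. On stochastic streams with a margin condition, its tracking cost is $(BT)^{1/3}P^{2/3}$ and its coverage cost is $BT\log^2K/K^2$, up to an additive $BT^{1/3}$ (Theorem 3).

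## 2 Background

### 2.1 Problem Setup

At time $t$ we observe a feature $X_t$ and an estimate $\hat F_t$ of the CDF of the next score. We choose $q_t\in\mathbb R$, output $\hat C_t(X_t)=\{y:S_t(X_t,y)\le q_t\}$, and then observe $s_t=S_t(X_t,Y_t)$. Fix $\alpha\in(0,1)$, let $\nu=\alpha(1-\alpha)$, and define
$$\mathrm{err}_t=\mathbf 1\{s_t>q_t\},\qquad E_t=\sum_{i\le t}(\mathrm{err}_i-\alpha).$$
An algorithm has *coverage budget* $K$ if $|E_t|\le K$ for all $t\le T$ on every input. Its empirical coverage at time $t$ is then within $K/t$ of $1-\alpha$.

Write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$. The quantile loss is $\ell_t(q)=\alpha(q-s_t)_++(1-\alpha)(s_t-q)_+$. For a comparator $u_1,\dots,u_T$, which may be chosen in hindsight, set $u_0=0$ and
$$L_T(u)=\sum_{t=1}^T\ell_t(u_t),\qquad \mathrm{Reg}_T(u)=L_T(q)-L_T(u),\qquad P_T=\sum_{t=1}^T|u_t-u_{t-1}|.$$
The forecast enters through a *hint* $h_t\in\mathbb R$ computed from $\hat F_t$, such as its $(1-\alpha)$-quantile. The *forecast loss* is $H_T=L_T(h)$.

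### 2.2 Conformal Prediction for Sequential Data

Online gradient descent (OGD) on the quantile loss controls coverage (Gibbs and Candès, 2021; Angelopoulos et al., 2023, 2024). For scores in $[0,B]$ and $P_T\ge B$, the analysis of Zinkevich (2003) shows that tuned OGD has budget $K$ and regret
$$O\big(\sqrt{BTP_T}+BT/K\big).\tag{1}$$
Regret and coverage do not imply each other in general (Angelopoulos et al., 2025). T. Liu et al. (2026a,b) derive both from linearized regret. Their portfolio method competes with fixed thresholds and has $|E_T|=O(\sqrt{T\log T})$ under polynomially growing scores. Ding et al. (2025) calibrate given forecasts at several levels. Srinivas (2025) and Vaze (2026) study coverage together with efficiency.

For i.i.d. scores, the cost of pathwise coverage has recently been characterized in terms of conditional coverage (Gui et al., 2026; Liang et al., 2026b) and set size (M. Liu, 2026). Liang et al. (2026a) treat conditional coverage under drift. We know of no earlier result that determines the regret on arbitrary sequences as a function of the forecast loss and the coverage budget.

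### 2.3 Optimistic Online Gradient Descent

Optimistic online gradient descent (OOGD) adds a guess of the next gradient to each step (Rakhlin and Sridharan, 2013; Zhao et al., 2024). COP is the instance
$$\hat q_{t+1}=\hat q_t+\eta_0(\mathrm{err}_t-\alpha),\qquad q_t=\hat q_t-\eta_0M_t,\tag{2}$$
where $M_t$ is $\hat F_t(\hat q_t)-(1-\alpha)$ times a factor in $[0,1]$. In the summed form given by its proof, Theorem 1 of Hu et al. (2025) reads
$$\mathrm{Reg}_T(u)+\frac{\eta_0(1-2\alpha)}4E_T\le\eta_0\sum_{t}(\alpha-\mathrm{err}_t-M_t)^2+\sum_t\frac{(u_t-\hat q_t)^2-(u_{t-1}-\hat q_t)^2}{2\eta_0}.\tag{3}$$
They also prove $|E_T|=O(1+B/\eta_0)$. The two sums in (3) depend on the iterates of COP and can be of order $\eta_0T$ and $BP_T/\eta_0$, which leads back to (1).

## 3 Method and Theory

### 3.1 Layered Optimistic Prediction

We first split the problem into layers. At level $z\in\mathbb R$ the outcome is the bit $y_t(z)=\mathbf 1\{z<s_t\}$, and a prediction $x\in[0,1]$ has loss
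$$\lambda(x,y)=\alpha x(1-y)+(1-\alpha)(1-x)y.$$
A function $x:\mathbb R\to[0,1]$ with $x(z)-\mathbf 1\{z<0\}$ integrable defines the threshold $\langle x\rangle=\int(x(z)-\mathbf 1\{z<0\})\,dz$. We have $\langle x\rangle-s_t=\int x(1-y_t)-\int(1-x)y_t$, and both integrals are nonnegative. Hence
$$\ell_t(\langle x\rangle)\le\int\lambda(x(z),y_t(z))\,dz,\tag{4}$$
with equality for $x(z)=\mathbf 1\{z<q\}$, in which case $\langle x\rangle=q$.

Our results hold for any hint. The following choice ties the forecast loss to the continuous ranked probability score, $\mathrm{CRPS}(F,s)=\int(F(z)-\mathbf 1\{s\le z\})^2dz$.

**Proposition 1.** *Let $\hat F_t$ have a finite mean, and let $h_t=\langle\min\{1,(1-\hat F_t)^2/\alpha\}\rangle$. Then $\ell_t(h_t)\le\mathrm{CRPS}(\hat F_t,s_t)$ for every value of $s_t$.*

Each layer keeps a state $\theta_t(z)\in[0,1]$. Let $\Pi$ denote projection onto $[0,1]$. For a learning rate $\eta>0$ and a guessed outcome $y\in\{0,1\}$, the refined prediction is
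$$x^y(\theta)=\int_0^1\phi\big(\theta+a\eta(y-\alpha)\big)\,da.\tag{5}$$
Here $\phi=\Pi$ unless stated otherwise. Coverage is enforced by the correction
$$r(E)=\frac\epsilon2\Big(e^{\rho(E-\alpha/2)}-e^{-\rho(E+(1-\alpha)/2)}\Big).\tag{6}$$

> **Algorithm 1: Layered Optimistic Prediction**
>
> **Require:** $\alpha\in(0,1)$, $\eta>0$, $\rho\in(0,1]$, $\epsilon>0$. Set $\gamma=\rho/2+\rho^2/4$, $E_0=0$ and $\theta_1(z)=\mathbf 1\{z<0\}$.
>
> **For** $t\ge1$:
> 1. Observe $X_t$, and compute $\hat F_t$ and the hint $h_t$.
> 2. Refine every layer: $x_t(z)=x^{\mathbf 1\{z<h_t\}}(\theta_t(z))$. Let $b_t=\langle x_t\rangle$.
> 3. Let $c_t=(b_t+\gamma h_t)/(1+\gamma)$. Return the set with threshold $q_t=c_t+r(E_{t-1})$.
> 4. Observe $s_t$, update $E_t$, and set $\theta_{t+1}(z)=\Pi\big(\theta_t(z)+\eta(y_t(z)-\alpha)\big)$.

The state is a step function with jumps only at $0$ and at past scores, so round $t$ takes $O(t)$ operations. If an interval contains $0$, $h_t$ and the past scores, then $x_t$ equals $1$ to its left and $0$ to its right. Such an interval therefore contains $b_t$ and $c_t$.

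Several ingredients are known. The layer representation of the quantile loss appears in Ehm et al. (2016), and the level-set treatment of total variation in Chan and Esedoğlu (2005). Clipped recursions of this kind underlie work-function algorithms for two experts and for the line (Blum and Burch, 2000; Andrew et al., 2013). Adding a function of $E_{t-1}$ to a forecast is the error integration of Angelopoulos et al. (2023). Hyperbolic potentials were studied by Ghai et al. (2020). The point of our analysis is that both the layers and the correction can be paid for out of the forecast loss.

### 3.2 Connection with OOGD

Step 4 is projected gradient descent on the linear loss $\lambda(\cdot,y_t(z))$. Away from the endpoints, $x^y(\theta)=\theta+\frac\eta2(y-\alpha)$, which is an optimistic half step. LOP thus runs OOGD in every layer, on a domain of diameter one whatever the range of the scores. A layer incurs regret only when the hint is wrong at that level or the comparator crosses it.

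**Theorem 1.** *For all real scores, hints and comparators, and all $T\ge1$, LOP satisfies*
$$\underbrace{\mathrm{Reg}_T(u)}_{\text{regret}}+\underbrace{\frac\epsilon\rho\big(\cosh(\rho E_T)-1\big)}_{\text{coverage}}\le\underbrace{\Big(\min\Big\{1,\frac\eta2\Big\}+\gamma\Big)H_T}_{\text{forecasts}}+\underbrace{\frac{P_T}{2\eta}}_{\text{environment}}+\frac{\gamma\epsilon T}2.$$
*With the hint of Proposition 1, $H_T$ may be replaced by $\sum_t\mathrm{CRPS}(\hat F_t,s_t)$.*

This differs from (3) in three respects. The right side does not involve the iterates of the algorithm. The environment term has no factor of the score range. The coverage term penalizes both signs of $E_T$, exponentially.

The first sum in (3) measures the forecast at one level per round. The CRPS integrates that squared error over all levels, so it is small for sharp and accurate forecasts even when the scores travel far.

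### 3.3 Coverage Guarantees and Their Optimal Price

Coverage holds regardless of $\eta$ and of the accuracy of the forecasts. All proofs are in Appendix B.

**Proposition 2.** *If $0$ and all $s_t,h_t$ with $t\le T$ lie in an interval of length $B$, then LOP satisfies*
$$|E_t|\le1+\rho^{-1}\operatorname{arsinh}(B/\epsilon)\qquad\text{for all }t\le T.$$

The algorithm need not know $B$. For example, suppose scores and hints grow polynomially, and take $\eta=\rho$ and $\epsilon=1/T$. The regret is then at most $\frac54\rho H_T+P_T/(2\rho)+1$, and $|E_t|=O(\rho^{-1}\log T)$.

To state optimality, let scores and hints range over $[0,B]$ and define
$$\mathfrak R=\inf_{\text{algorithms}}\ \sup\{\mathrm{Reg}_T(u):H_T\le H,\ P_T\le P\}.$$
The infimum is over deterministic algorithms with coverage budget $K$. They may know $T,B,H,P$ and $K$.

**Theorem 2.** *Fix $\alpha$. Let $P\ge B$, $B\le H\le\nu BT$, $\Lambda=\log(BT/H)$ and $K\ge3\Lambda$. Up to factors depending only on $\alpha$,*
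$$\mathfrak R\asymp\min\{H,\sqrt{HP}\}+\frac{H\Lambda}{2K}.$$
*If $P/B$, $H/P$, $\Lambda$ and $K/\Lambda$ all tend to infinity, then*
$$(1-o(1))\max\Big\{\sqrt{HP},\frac{H\Lambda}{2K}\Big\}\le\mathfrak R\le\sqrt{HP}+(1+o(1))\frac{H\Lambda}{2K}.$$
*The upper bounds are attained by LOP.*

Relative to (1), the tracking term shrinks by at least the factor $\sqrt{H/(BT)}$. The price of coverage is a fraction $\Lambda/(2K)$ of the forecast loss. The range enters only through the logarithm, which cannot be removed.

### 3.4 Adaptive Learning Rates

The tuning in Theorem 2 uses $H$ and $P$. The following *adaptive LOP* uses only $B$, $T$ and $K$.

It maintains $N=1+2\lceil\log_2T\rceil$ experts. One expert predicts $h_t$. For each $\eta\in\{2^{-i}:1\le i\le\lceil\log_2T\rceil\}$, two experts update $\theta_t$ as in step 4 and predict $\langle x_t\rangle$:

- The *self-hinted* expert uses $\phi=\Pi$ and $x_t=x^0/(1-x^1+x^0)$, evaluated at $\theta_t(z)$.
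- The *cubic* expert uses step 2 with $\phi(\theta)=4\theta_+^3$ for $\theta\le\frac12$ and $\phi(\theta)=1-4(1-\theta)_+^3$ otherwise.

The center $c_t$ is the average of the expert predictions under the AdaHedge weights (de Rooij et al., 2014).

To tune the correction, let $A_t=B+\sum_{i\le t}\min\{\ell_i(c_i),|q_i-c_i|\}$. Round $t$ belongs to phase $j$ if $2^j\le A_{t-1}/B<2^{j+1}$. In phase $j$ we play $q_t=c_t+r(E_{t-1})$ with parameters
$$\epsilon_j=\frac B{\sinh\Lambda_j},\qquad\rho_j=\max\Big\{\frac{\Lambda_j}{K-1},2^{-j/2}\Big\},\qquad\text{where }\Lambda_j=3+\log\frac T{2^j}.$$

For random data, let $F_t$ be the CDF of $s_t$ conditional on all information available when $q_t$ is chosen. Let $q_t^*=\inf\{z:F_t(z)\ge1-\alpha\}$, and let $\bar P$ be the expected path length of $q^*$. The excess risk of a predictable sequence $b$ is $\mathrm{Exc}(b)=\mathbb E[L_T(b)-L_T(q^*)]$.

**Theorem 3.** *Let $s_t,h_t\in[0,B]$, $T\ge2$ and $K\ge4+\log T$, and put $B'=B\log N$. Adaptive LOP has the following properties.*

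*(i) Its coverage budget is $K$.*

*(ii) For every input and comparator, with $G=B'+\min\{H_T,\,L_T(u)+P_T\}$ and a universal constant $C$,*
$$\mathrm{Reg}_T(u)\le C\Big[\min\big\{G,\sqrt{G(P_T+B')}\big\}+\frac GK\Big(3+\log\frac{BT}G\Big)\Big].$$

*(iii) Suppose that, almost surely, $|F_t(z)-(1-\alpha)|\ge\beta\min\{1,|z-q_t^*|/B\}$ for all $t,z$, where $\beta>0$. Then*
$$\mathrm{Exc}(q)\le C_\beta\Big[\min\big\{\mathrm{Exc}(h),(BT)^{1/3}\bar P^{2/3}\big\}+BT^{1/3}+\frac{BT\log^2K}{K^2}\Big].$$

Part (ii) matches the order in Theorem 2 whenever $H,P\ge B'$, and $B'=O(B\log\log T)$. The condition in (iii) holds if the conditional density is at least $c/B$ within distance $cB$ of $q_t^*$. No independence is needed. If the hints are the true conditional quantiles, the bound in (iii) does not depend on the drift at all.

The rate $T^{1/3}P^{2/3}$ is familiar from forecasting under bounded variation (Baby and Wang, 2019). An inverse-square price of coverage appears for i.i.d. scores in M. Liu (2026) and Liang et al. (2026b). Part (iii) does not sharpen their i.i.d. results. It covers drift and dependence, with an algorithm that also satisfies (ii).

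## 4 Conclusions

We introduced LOP and proved a joint regret–coverage bound governed by the loss of the score forecasts. Matching lower bounds give the minimax rate and the leading constants of the tracking and coverage terms. A factor of at most two remains when the terms are comparable. We have not treated budgets below $3\Lambda$ or randomized algorithms facing an oblivious sequence, and we have not evaluated LOP empirically.

## A Some Discussions

### A.1 Discussions on COP

A sharper analysis of COP could not give Theorem 2.

**Proposition 3.** *Let $B=P=1$ and $H=\sqrt T$. Consider any algorithm of the form (2) with $\eta_0>0$, $\hat q_1\in[0,1]$, and a deterministic rule for choosing $M_t\in[-1,1]$. Its worst-case regret is at least $c_\alpha\sqrt T$ for all $T$ large enough in terms of $\alpha$. LOP with $\eta=\rho=T^{-1/4}$ and $\epsilon=1/T$ has regret $O(T^{1/4})$ and coverage budget $O(T^{1/4}\log T)$.*

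*Proof.* The claim about LOP follows from Theorem 1 and Proposition 2.

Suppose $\eta_0\le T^{-1/2}$. Let $s_t=h_t=u_t$ be the endpoint of $[0,1]$ farther from $\hat q_1$. Then $|q_t-s_t|\ge\frac12-t\eta_0$, so the regret is at least $\frac\nu4\lfloor\sqrt T/4\rfloor$.

Suppose $\eta_0>T^{-1/2}$. Choose an interval $I\subset[0,1]$ of length $T^{-1/2}$ containing $\hat q_1$. For scores in $I$, the iterate $\hat q_t$ moves toward $I$ whenever its distance from $I$ exceeds $\eta_0$. It therefore stays within $2\eta_0$ of $I$, and $|E_t|=|\hat q_{t+1}-\hat q_1|/\eta_0\le3$. Apply Lemma 4 below on $I$ with $K=3$. Its parameter $\rho=\frac13\operatorname{arsinh}(\nu^2/2)$ is constant, so the regret is $\Omega(\sqrt T)$. The comparator is a constant in $[0,1]$, so $P_T\le1$. ∎

### A.2 Discussions on the Lower Bounds

The tracking lower bound uses i.i.d. scores and a hint that is an exact $(1-\alpha)$-quantile. It holds in expectation for randomized algorithms and does not use the coverage constraint. The coverage lower bound chooses $s_t$ after seeing $q_t$. It applies to randomized algorithms when the data may react to the announced set.

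A point mass at $h_t$ has CRPS $|s_t-h_t|\le\ell_t(h_t)/\nu$. Both constructions therefore also apply to a budget on total CRPS, with constants depending on $\alpha$.

## B Proofs

### B.1 Proof of Proposition 1

For $p\in[0,1]$ let $\pi=\min\{1,p^2/\alpha\}$. Then $\lambda(\pi,0)=\alpha\pi\le p^2$. The identity
$$(1-p)^2-(1-\alpha)(1-p^2/\alpha)=(p-\alpha)^2/\alpha$$
gives $\lambda(\pi,1)\le(1-p)^2$. Thus $\lambda(\pi,y)\le(p-y)^2$ for both values of $y$.

Take $p=1-\hat F_t(z)$. These two inequalities and the finite mean show that $h_t$ is well defined. Integrating over $z$ and applying (4) proves the claim. ∎

### B.2 Proof of the Joint Bound

We analyze the layers in a generality that also covers Section 3.4. Let $\phi$ be continuous and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, with $\int_0^1\phi=\frac12$. Put $\omega_t=x^1(\theta_t)-x^0(\theta_t)\in[0,1]$. By (5), $\omega_t\le\eta/2$ when $\phi=\Pi$.

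**Lemma 1.** *Let $\hat y_t:\mathbb R\to[0,1]$ be measurable and equal to $\mathbf 1\{z<0\}$ outside a bounded set. Let $x_t=x^0(\theta_t)+\omega_t\hat y_t$. Then, for every $u$,*
$$\sum_t\int\lambda(x_t,y_t)\,dz\le L_T(u)+\sum_t\int\omega_t\,\lambda(\hat y_t,y_t)\,dz+\frac{P_T}{2\eta}.$$

*Proof.* Fix $z$ and let $v_t=\mathbf 1\{z<u_t\}$. For $v\in\{0,1\}$ define
$$W_v(\theta)=\int_v^\theta(\phi(a)-v)\,da\ge0.$$
The function $W_0$ is nondecreasing and vanishes on $(-\infty,0]$. The function $W_1$ is nonincreasing and vanishes on $[1,\infty)$. Hence $W_v(\Pi\theta)\le W_v(\theta)$. By (5),
$$W_v(\theta+\eta(y-\alpha))-W_v(\theta)=\eta(y-\alpha)(x^y(\theta)-v).$$
Since $\lambda(\cdot,y)$ has slope $\alpha-y$, it follows that
$$\lambda(x^{y_t}(\theta_t),y_t)-\lambda(v_t,y_t)\le\frac{W_{v_t}(\theta_t)-W_{v_t}(\theta_{t+1})}\eta.$$
We have $W_{v_0}(\theta_1)=0$, and $|W_1(\theta)-W_0(\theta)|=|\frac12-\theta|\le\frac12$ on $[0,1]$. The right sides therefore sum to at most
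$$\frac1\eta\sum_t\big(W_{v_t}(\theta_t)-W_{v_{t-1}}(\theta_t)\big)\le\frac1{2\eta}\sum_t|v_t-v_{t-1}|.$$

The difference $\lambda(x_t,y_t)-\lambda(x^{y_t}(\theta_t),y_t)$ equals $\alpha\omega_t\hat y_t$ if $y_t=0$, and $(1-\alpha)\omega_t(1-\hat y_t)$ if $y_t=1$. In both cases it equals $\omega_t\lambda(\hat y_t,y_t)$. Add these terms and integrate over $z$, using the equality case of (4) and $\int|v_t-v_{t-1}|\,dz=|u_t-u_{t-1}|$. ∎

For the correction, let $\Phi(E)=\frac\epsilon\rho(\cosh(\rho E)-1)$.

**Lemma 2.** *Let $\rho\in(0,1]$, let $c_t\in\mathbb R$ be arbitrary, and let $q_t=c_t+r(E_{t-1})$. Then*
$$\ell_t(q_t)-\ell_t(c_t)+\Phi(E_t)-\Phi(E_{t-1})\le\gamma\min\{\ell_t(c_t),|q_t-c_t|\}+\gamma\epsilon/2.$$

*Proof.* Write $E=E_{t-1}$, $d=\mathrm{err}_t-\alpha$ and $w=r(E)=U-V$, where
$$U=\tfrac\epsilon2e^{\rho(E-\alpha/2)},\qquad V=\tfrac\epsilon2e^{-\rho(E+(1-\alpha)/2)}.$$
Since $\min(U,V)\le\sqrt{UV}\le\epsilon/2$, we have $U\le w_++\epsilon/2$ and $V\le w_-+\epsilon/2$.

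Convexity gives $\ell_t(q_t)-\ell_t(c_t)\le-dw$. With $J(x)=\int_0^1e^{ax}da$,
$$\Phi(E+d)-\Phi(E)=d\bar w,\qquad\bar w=\tfrac\epsilon2\big(e^{\rho E}J(\rho d)-e^{-\rho E}J(-\rho d)\big).$$
So the left side of the lemma is at most $d(\bar w-w)$.

From $1\le\sinh(x)/x\le e^{x^2/6}$ we get $e^{x/2}\le J(x)\le e^{x/2+x^2/24}$. Moreover $e^{\rho/2+\rho^2/24}\le1+\gamma$. Indeed, $(e^{\rho/2+\rho^2/24}-1-\rho/2)/\rho^2$ is a power series with nonnegative coefficients, and its value at $1$ is below $\frac14$.

If $\mathrm{err}_t=1$, these estimates give $\bar w\le(1+\gamma)U-V$. Hence $d(\bar w-w)\le\gamma(1-\alpha)(w_++\epsilon/2)$. In this case $s_t-c_t>w$, so $(1-\alpha)w_+\le\min\{\ell_t(c_t),|w|\}$.

If $\mathrm{err}_t=0$, they give $\bar w\ge U-(1+\gamma)V$. Hence $d(\bar w-w)\le\gamma\alpha(w_-+\epsilon/2)$. In this case $s_t-c_t\le w$, so $\alpha w_-\le\min\{\ell_t(c_t),|w|\}$. ∎

*Proof of Theorem 1.* Lemma 1 with $\hat y_t(z)=\mathbf 1\{z<h_t\}$, together with (4), gives
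$$L_T(b)\le L_T(u)+\min\{1,\eta/2\}H_T+P_T/(2\eta).$$
Summing Lemma 2 gives $L_T(q)+\Phi(E_T)\le(1+\gamma)L_T(c)+\gamma\epsilon T/2$. By convexity, $(1+\gamma)L_T(c)\le L_T(b)+\gamma H_T$. Combining the three inequalities completes the proof. ∎

### B.3 Proof of the Coverage Guarantee

Let $k=\rho^{-1}\operatorname{arsinh}(B/\epsilon)$. We have $|s_t-c_t|\le B$, and (6) gives
$$\epsilon\sinh\big(\rho(E-\tfrac\alpha2)\big)\le r(E)\le\epsilon\sinh\big(\rho(E+\tfrac{1-\alpha}2)\big).$$
If $\mathrm{err}_t=1$, then $r(E_{t-1})<B$. So $E_{t-1}<k+\alpha/2$, and $E_{t-1}<E_t<k+1$.

If $\mathrm{err}_t=0$, then $r(E_{t-1})\ge-B$. So $E_{t-1}\ge-k-(1-\alpha)/2$, and $-k-1\le E_t<E_{t-1}$.

Thus $|E_{t-1}|\le k+1$ implies $|E_t|\le k+1$, and Proposition 2 follows by induction. ∎

### B.4 Proof of the Minimax Rate

**Lemma 3.** *If $P\ge B$ and $B\le H\le\nu BT$, then $\mathfrak R\ge c_\alpha\min\{H,\sqrt{HP}\}$. If also $P/B\to\infty$ and $H/P\to\infty$, then $\mathfrak R\ge(1-o(1))\sqrt{HP}$.*

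*Proof.* Let $n=\lfloor H/(\nu B)\rfloor\le T$ and $S=\lfloor P/B\rfloor$. Let $y_1,y_2,\dots$ be i.i.d. Bernoulli$(\alpha)$. For $t\le n$ set $s_t=By_t$ and $h_t=(1-\alpha)B$, so that $\ell_t(h_t)=\nu B$ for either outcome.

The comparator will take values in $\{0,B\}$ and switch at most $S$ times. For $t>n$ set $s_t=h_t=u_t=u_n$. These rounds add no forecast loss and nonnegative regret. Both budgets are therefore respected.

In a round $t\le n$, every predictable threshold has expected loss at least $\nu B$, with equality for thresholds in $[0,B]$. Also $\ell_t(0)-\ell_t(B)=B(y_t-\alpha)$.

*The order.* Take $S'=\min(S,n)$ consecutive blocks of length $k=\lfloor n/S'\rfloor$. On each block let $u$ be the better endpoint, and keep it unchanged on leftover rounds. If $Y$ is the sum of $y_t-\alpha$ over a block, that block contributes expected regret at least $B\,\mathbb EY_+=\frac B2\mathbb E|Y|$. By Hölder's inequality,
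$$\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}(\mathbb EY^4)^{-1/2}\ge\nu^{3/2}\sqrt{k/3}.$$
The total is at least $c_\alpha B\sqrt{nS'}$. Since $nB\ge H$ and $SB\ge P/2$, the first claim follows.

*The constant.* We use the alternating stopping times known from truncated variation (Łochowski, 2011). Let
$$Y_t=\sum_{i\le t}(y_i-\alpha),\qquad\delta=S^{-1/3},\qquad m=\sqrt{(1-\delta)\nu n/S}-2,$$
so that $m\to\infty$. Put $\sigma_0=0$. For odd $j$, let $\sigma_j$ be the first time that $Y$ is at least $m$ above its minimum since $\sigma_{j-1}$. For even $j$, let it be the first time that $Y$ is at least $m$ below its maximum since $\sigma_{j-1}$. Let $\tau_j\in[\sigma_{j-1},\sigma_j)$ be a time at which that extremum is attained.

Consider two sequences in $\{0,B\}$ that start at $0$. The first switches just after each $\sigma_j$ with $j\le S$. It is predictable, so its expected loss up to time $n$ is at most the algorithm's. The second is the comparator. It switches just after $\tau_j$ for each $j\le S$ with $\sigma_j\le n$.

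Up to time $n$ the two sequences differ only on the corresponding intervals $(\tau_j,\sigma_j]$. On each of these the comparator gains at least $Bm$. Hence
$$\mathbb E\,\mathrm{Reg}_T(u)\ge BmS\,\mathbb P(\sigma_S\le n).$$

Between consecutive stopping times, the distance $Z$ from the running extremum evolves as $Z'=(Z\pm(y_t-\alpha))_+$. So $(Z+1)^2$ increases by at least $\nu$ per step in conditional mean, while $Z<m+1$. By optional stopping, the expected remaining duration from any state is at most $\kappa=(m+2)^2/\nu=(1-\delta)n/S$. Each duration $D=\sigma_j-\sigma_{j-1}$ therefore satisfies $\mathbb ED\le\kappa$ and
$$\mathbb ED^2\le2\sum_{i\ge0}\mathbb E(D-i)_+\le2\kappa\sum_{i\ge0}\mathbb P(D>i)\le2\kappa^2.$$
The durations are independent, so Chebyshev's inequality gives $\mathbb P(\sigma_S>n)\le2S\kappa^2/(\delta n)^2\le2\delta$. Finally, $BmS=(1-o(1))\sqrt{HP}$. ∎

**Lemma 4.** *Suppose a deterministic algorithm has coverage budget $K$ for scores and hints in a closed interval of length $B$. Let $H>0$, and suppose $\rho:=K^{-1}\operatorname{arsinh}(\nu^2BT/(2H))\le1$. Then some input in that interval has $H_T\le H$ and regret at least*
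$$\tfrac\rho2e^{-\rho}H-B/\rho$$
*against the midpoint of the interval.*

*Proof.* Measure scores and thresholds from the midpoint, and set $h_t=u_t=0$. Let $\epsilon=H/(\nu^2T)$, so that $\epsilon\sinh(\rho K)=B/2$, and define $\Phi$ as before. The coverage budget implies
$$w_t:=\Phi'(E_{t-1})\in[-B/2,B/2],\qquad\Phi(E_t)\le B/(2\rho).$$

As long as $H_{t-1}\le H-B/2$, choose
$$s_t=\max(w_t,0)\ \text{ if }q_t<w_t,\qquad s_t=\min(w_t,0)\ \text{ otherwise}.$$
Afterwards choose $s_t=0$, which adds nonnegative regret and no forecast loss. Let $n$ be the number of rounds of the first kind. Then $H_T\le H$, and either $n=T$ or $H_n>H-B/2$.

Put $d_t=\mathrm{err}_t-\alpha$. For $t\le n$ we have $\mathrm{err}_t=\mathbf 1\{q_t<w_t\}$ and
$$\ell_t(q_t)-\ell_t(0)=-d_tq_t\ge-d_tw_t.$$
For $|x|\le1$ we have $\Phi''(E+x)\ge\rho e^{-\rho}\epsilon\cosh(\rho E)$. Taylor's theorem therefore gives
$$\mathrm{Reg}_T(u)\ge\tfrac\rho2e^{-\rho}Q-\Phi(E_n),\qquad Q=\sum_{t\le n}d_t^2\,\epsilon\cosh(\rho E_{t-1}).\tag{7}$$

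We bound $Q$ in two ways. First, $|d_t|\ge\nu$ gives $Q\ge\nu^2\epsilon n$, which equals $H$ if $n=T$.

Second, let $\tilde\Phi$ equal $\alpha\Phi$ on $[0,\infty)$ and $(1-\alpha)\Phi$ on $(-\infty,0)$. This function is convex and differentiable. Checking the two signs of $w_t$ and the two values of $\mathrm{err}_t$ shows that
$$d_t^2|w_t|=\ell_t(0)-d_t\tilde\Phi'(E_{t-1}).$$
Convexity gives $\sum_{t\le n}d_t\tilde\Phi'(E_{t-1})\le\tilde\Phi(E_n)\le B/(2\rho)$. Since $\cosh\ge|\sinh|$, we obtain $Q\ge H_n-B/(2\rho)$.

In either case $Q\ge H-B/2-B/(2\rho)$. Substituting into (7) and using $\rho\le1$ proves the lemma. ∎

*Proof of Theorem 2.* Note that $\Lambda\ge\log4$. Write $R_1=\min\{H,\sqrt{HP}\}$ and $R_2=H\Lambda/(2K)$.

*Upper bounds.* Take $\epsilon=H/(T\Lambda)$ and $\rho=\operatorname{arsinh}(\Lambda e^\Lambda)/(K-1)$. We have
$$\operatorname{arsinh}(\Lambda e^\Lambda)\le\Lambda+\log(3\Lambda)\le3\Lambda-1,$$
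so $\rho\le1$. Proposition 2 gives coverage budget $K$. Apply Theorem 1 with $\eta=\sqrt{P/H}$, or with $\eta$ arbitrarily large, to obtain
$$\mathfrak R\le R_1+\gamma H\big(1+\tfrac1{2\Lambda}\big).$$
The last term is always $O(R_2)$. It is $(1+o(1))R_2$ when $\Lambda$ and $K/\Lambda$ tend to infinity.

*Lower bounds.* Lemma 3 handles $R_1$. In Lemma 4 the parameter is $\rho=K^{-1}\operatorname{arsinh}(\nu^2e^\Lambda/2)$. It lies between $c_\alpha\Lambda/K$ and $\Lambda/K$, and it equals $(1-o(1))\Lambda/K$ as $\Lambda\to\infty$.

If $\rho^2H\ge12B$, Lemma 4 gives $\mathfrak R\ge\rho H/12$. Otherwise $\rho H\le\sqrt{12BH}\le\sqrt{12}\,R_1$, and Lemma 3 suffices. This proves the order.

For the asymptotic claim it remains to treat $R_2\ge R_1$. In that case $\rho^2H\ge(1-o(1))P$, so $B/\rho=o(\rho H)$. Lemma 4 then gives $\mathfrak R\ge(1-o(1))R_2$. ∎

### B.5 Proof of the Adaptive Guarantees

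Below, $C$ denotes universal constants and $C_\beta$ constants depending only on $\beta$. Every layered expert has $x_t(z)=1$ for $z<0$ and $x_t(z)=0$ for $z\ge B$. Hence all expert predictions $b_t^i$, and also $c_t$, lie in $[0,B]$.

We use Theorem 6 of de Rooij et al. (2014). For $N$ experts with losses in $[0,B]$, the AdaHedge weights $p_t$ depend only on past losses and satisfy
$$\bar L:=\sum_t\sum_ip_t^i\ell_t(b_t^i)\le\min_iL_T(b^i)+2\sqrt{\mathcal V\log N}+B\big(\tfrac43\log N+2\big),\tag{8}$$
where $\mathcal V=\sum_t\operatorname{Var}_{i\sim p_t}\ell_t(b_t^i)$. By convexity, $L_T(c)\le\bar L$.

**Part (i).** Since $A_{t-1}\le BT$, every phase that occurs has $\Lambda_j\ge3$. The assumption on $K$ gives $\rho_j\le1$. For such phases $\Lambda_{j+1}/\Lambda_j\ge3/(3+\log2)>2^{-1/2}$, so $2^{j/2}\Lambda_j$ is increasing. Hence
$$k_j:=\rho_j^{-1}\operatorname{arsinh}(B/\epsilon_j)=\min\{K-1,2^{j/2}\Lambda_j\}$$
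is nondecreasing. The induction step of Appendix B.3 shows that $|E|\le k_j+1\le K$ at the start of phase $j$ and throughout it.

**The cost of the correction.** At the start of phase $j$, the potential $\Phi$ with parameters $(\epsilon_j,\rho_j)$ is at most
$$\epsilon_j\rho_j^{-1}\cosh(\Lambda_j+1)\le3B2^{j/2}.$$
During the phase, $A_t$ increases by at most $2^{j+1}B$. Also $\epsilon_jT\le2^jB$. By Lemma 2, the phase contributes at most $CB(2^{j/2}+2^j\Lambda_j/K)$ to $L_T(q)-L_T(c)$.

These bounds grow at least geometrically in $j$. The function $g(x)=x(3+\log(BT/x))$ is increasing on $(0,2BT]$, and $A_T\le2BT$. Therefore
$$L_T(q)-L_T(c)\le C\big(\sqrt{BA_T}+g(A_T)/K\big).\tag{9}$$

**Part (ii).** Let $L^*=\min_iL_T(b^i)$, so $L^*\le H_T\le BT$. A self-hinted expert satisfies $x_t=x^0(\theta_t)+\omega_tx_t$. Apply Lemma 1 with $\hat y_t=x_t$ and then (4). For every $\eta$ in the grid this gives
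$$(1-\eta/2)L^*\le L_T(u)+P_T/(2\eta).\tag{10}$$
Taking $\eta=\frac12$ shows that $L^*\le\frac43G$.

We claim that $L^*-L_T(u)\le2\sqrt{P_TL^*}+B$. This is immediate if $P_T\ge L^*/4$. Otherwise, use in (10) the smallest grid point $\eta\ge\sqrt{P_T/L^*}$. It is at most $\max\{2\sqrt{P_T/L^*},1/T\}$, which proves the claim.

Since $\mathcal V\le B\bar L$, inequality (8) gives $\bar L\le L^*+C\sqrt{B'L^*}+CB'$. Hence $\bar L\le CG$ and $\bar L-L_T(u)\le C\sqrt{G(P_T+B')}$.

Also $A_T\le B+\bar L\le CG$ and $G\le2BT$. Because $g$ is increasing and $g(x)/x$ is decreasing, $g(A_T)\le Cg(G)$. Adding (9) proves (ii).

**Part (iii).** Let $\mu_t(z)=F_t(z)-(1-\alpha)$, the conditional mean of $\alpha-y_t(z)$. The conditional excess loss of a threshold $b$ at distance $\Delta$ from $q_t^*$ is
$$\int_{q_t^*}^b\mu_t(z)\,dz\ge\frac\beta2\min\{\Delta^2/B,\Delta\}.\tag{11}$$

*Step 1: the cubic experts.* Fix $t$ and $z$, and let $a=(\min\{\theta_t,1-\theta_t\}-\eta)_+$. Since $\phi(\theta_t-\eta)\le x_t\le\phi(\theta_t+\eta)$, we have $\min\{x_t,1-x_t\}\ge4a^3$.

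Within distance $\eta$ of $\theta_t$, the derivative $\phi'$ is at most $\min\{3,12(a+2\eta)^2\}$. Hence
$$\omega_t\le\min\{\tfrac32\eta,\ 12\eta a^2+48\eta^3\}.$$
For $\mu\ne0$, the maximum of $12\eta a^2-2|\mu|a^3$ over $a\ge0$ is $64\eta^3/\mu^2$. As $|\mu_t|\le1$, it follows that
$$\omega_t\le\tfrac12|\mu_t|\min\{x_t,1-x_t\}+112\,\eta\min\{1,\eta^2/\mu_t^2\}.\tag{12}$$
The margin condition gives $\int_0^B\min\{1,\eta^2/\mu_t^2\}\,dz\le4\eta B/\beta$.

The sign of $\mu_t$ changes at $q_t^*$, so
$$X:=\mathbb E\Big[\sum_t\int\lambda(x_t,y_t)\,dz-L_T(q^*)\Big]=\mathbb E\sum_t\int|\mu_t|\,\big|x_t-\mathbf 1\{z<q_t^*\}\big|\,dz.$$
Apply Lemma 1 with $u=q^*$. The factor $\lambda(\hat y_t,y_t)$ is at most $1$ and vanishes outside $[0,B]$. Using (12), we get
$$X\le\tfrac12X+448\,\eta^2BT/\beta+\bar P/(2\eta).$$
By (4), the expert's excess risk is at most $X$. We have $\bar P\le BT$. Choose the smallest grid point $\eta\ge\min\{\frac12,(\bar P/(BT))^{1/3}\}$. Since $h$ is also an expert,
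$$\min_i\mathrm{Exc}(b^i)\le C_\beta\big(\min\{\mathrm{Exc}(h),(BT)^{1/3}\bar P^{2/3}\}+B\big).\tag{13}$$

*Step 2: aggregation.* We use the standard passage from a second-order bound to a fast rate (Gaillard et al., 2014). Let $\bar X=\mathbb E[\bar L-L_T(q^*)]$. The losses are $1$-Lipschitz, so (11) gives
$$\mathbb E\mathcal V\le\mathbb E\sum_t\sum_ip_t^i(b_t^i-q_t^*)^2\le2B\bar X/\beta.$$
Take expectations in (8), apply Jensen's inequality, and solve for $\bar X$. This yields
$$\mathrm{Exc}(c)\le\bar X\le2\min_i\mathrm{Exc}(b^i)+C_\beta B'.\tag{14}$$

*Step 3: the correction.* For $A>0$ we have $\sqrt{BA}\le T^{-1/3}A+BT^{1/3}$ and $g(A)\le(3+\log K)A+BT/K$. Thus (9) implies
$$L_T(q)-L_T(c)\le\zeta A_T+\zeta^2BT,\qquad\zeta=C\Big(T^{-1/3}+\frac{\log K}K\Big),$$
for a sufficiently large $C\ge1$. Put $\xi=4\zeta/\beta$.

If $\xi>1$, then $\zeta A_T\le2\zeta BT\le8\zeta^2BT/\beta$.

If $\xi\le1$, every $\Delta\ge0$ satisfies $\Delta\le\xi B+\xi^{-1}\min\{\Delta^2/B,\Delta\}$. Apply this and (11) to both terms in $|q_t-c_t|\le|q_t-q_t^*|+|c_t-q_t^*|$. We obtain
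$$\zeta\,\mathbb EA_T\le\zeta B+2\zeta\xi BT+\tfrac12\big(\mathrm{Exc}(q)+\mathrm{Exc}(c)\big).$$
The thresholds are bounded by part (i), so $\mathrm{Exc}(q)$ is finite and can be moved to the left side.

In both cases $\mathrm{Exc}(q)\le3\,\mathrm{Exc}(c)+C_\beta\zeta^2BT$. Combining this with (13), (14) and $B'\le CBT^{1/3}$ proves (iii). ∎
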